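# Over-the-Air Formation Control under Worst-Case Fading: The Update Interval and the Burning Number of the Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long agents in over-the-air consensus-based formation control must wait between reference updates. The agents are only known to track constant references exponentially, with rate $\lambda$ and a fixed overshoot constant. The normalized channel coefficients vary arbitrarily above a floor $\eta$. For a fixed connected undirected graph, let $W=\min_{R\ge1}\{R\ln(1/\eta)+\gamma_R\}$, where $\gamma_R$ is the least number of $R$-hop balls that cover the graph. We prove that an update interval of order $W/\lambda$ guarantees the formation. If $\eta\le(25\kappa)^{-2}$, where $\kappa$ is the largest neighborhood size, this order is also necessary on every such graph, already for identical linear agents and a periodic channel. For bounded degree and a fixed such $\eta$, the required interval therefore has the order of the burning number of the graph. This is $n^{1/2}$ for a ring of $n$ agents and $n^{1/3}$ for a square grid, where the existing guarantee requires $n$ and $n^{1/2}$. In the same regime, large teams tolerate relative tracking errors of size $e^{-\Theta(W)}$, whatever fixed fraction of the way to their references the agents travel per update. For switching directed graphs with a fixed floor and a fixed connectivity window, an interval of order $\sqrt n/\lambda$ suffices.

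## I. Introduction

A team of mobile agents can establish a formation by agreeing on a common point and taking up prescribed displacements from it. In a wireless network, the necessary averages can be computed by the channel itself, because simultaneous transmissions add up at each receiver [1], [2]. This over-the-air (OTA) approach saves channel resources. Its price is that fading chooses the averaging weights, which are then unknown and time-varying.

OTA formation control was developed for single integrators in [3], and dwell-time conditions for non-holonomic robots with sampled references were given in [4]. The closest work is that of Epp, Molinari and Raisch [5], who treat arbitrary agents that track constant references exponentially. They show that the formation is reached if the updates are far enough apart, or if each agent ends each interval close enough to the segment leading to its reference. Both conditions compare the tracking error with the mixing rate of the network. That rate can be exponentially small in the diameter, so the certified interval grows linearly with the diameter. How much of this waiting is needed, and which property of the network causes it, is left open there.

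Slow mixing is a well-known feature of consensus [6], but it does not by itself imply fragility. For example, the stationary distribution of a Markov chain is insensitive to small relative changes of the transition probabilities, however slowly the chain mixes [7], [8]. Those results concern one matrix and a constant perturbation. Here the matrices vary in time, and the errors are planar and depend on the state.

This paper determines the order of the required interval graph by graph. For fixed connected undirected graphs, Theorem 1 gives a sufficient condition in terms of a covering quantity $W$. Theorem 3 gives a matching necessary condition when the fading is deep enough. For a fixed fading depth, $W$ has the order of the burning number, which Bonato, Janssen and Roshanbin [9] introduced to model contagion. Theorem 2 gives a square-root bound for switching directed graphs. All results are worst-case over the channel, and their constants are not optimized.

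The proofs use ideas from the theory of branching programs. Lemma 1 adapts the random-restriction and collision argument of Brody and Verbin [10], Steinberger [11], and Steinke, Vadhan and Wan [12], who bound the sensitivity of programs of small width. The destabilizing channel uses AND/OR amplification, which goes back to [13], [14] and also underlies the lower bounds in [10], [11]. Weighting agents by an absolute probability sequence is standard, see [15]. Our contribution is to show that the graph limits the effective width of the channel on every time scale, and that fading can realize an amplifier of the matching depth on every graph.

Sections II–IV describe the agents, the channel and the closed loop. Section V contains the theorems and their proofs. Section VI evaluates them on standard topologies, and Section VII lists open questions.

### Notation

We identify the plane with $\mathbb C$. Absolute values and inequalities of vectors and matrices are entrywise. The all-ones column is $1_n$, the unit vectors are $\mathbf e_a$, and probability vectors are rows. Disagreement is measured by $\Delta(x)=\max_{i,j}|x_i-x_j|$.

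Stochastic means row-stochastic. A *map* is a stochastic matrix with entries in $\{0,1\}$. We identify it with the function sending $i$ to the position of the one in row $i$, so its rank is the size of its image. Every stochastic matrix is the expectation of a random map. A product of maps moves a *walker* through its factors from left to right.

In a connected undirected graph $\mathcal G$, $\operatorname{dist}$ is the hop distance and $D$ is the diameter. We write $\gamma_R$ for the least number of balls of radius $R$ that cover $\mathcal G$. For a nonempty set $\mathcal C$ of nodes, called centers, $\Gamma_{\mathcal C}$ is a map that fixes $\mathcal C$ and sends every other node to a neighbor one hop closer to $\mathcal C$. The *burning number* $b(\mathcal G)$ is the least $b$ such that balls of radii $0,1,\dots,b-1$ cover $\mathcal G$.

## II. Preliminaries

Consider agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, with positions $p_i(t)\in\mathbb C$. Their dynamics may differ and may be nonlinear. As in [5], only the following property is used.

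**Assumption 1.** There are $\hat C\ge1$ and $\lambda>0$ such that, while the reference $r_i$ of agent $i$ is constant on $[\tau,t]$,
$$|p_i(t)-r_i|\le \hat Ce^{-\lambda(t-\tau)}|p_i(\tau)-r_i|.$$

References are updated at instants $t_k$ with $t_{k+1}-t_k\ge\check T>0$. Given displacements $d_i\in\mathbb C$, the *formation is achieved* if all $p_i(t)-d_i$ converge to one point.

## III. Communication Model

Unless stated otherwise, the agents communicate over a fixed connected undirected graph $\mathcal G$. The neighborhood $\mathcal N_i$ includes $i$, and $\kappa=\max_i|\mathcal N_i|$. At time $t_k$, agent $i$ receives the sum of the signals of its neighbors, weighted by unknown gains $\xi_{ij,k}\in(0,1]$. Dividing by the received value of a common pilot [2] gives a convex combination with weights
$$h_{ij,k}=\frac{\xi_{ij,k}}{\sum_{l\in\mathcal N_i}\xi_{il,k}}\quad(j\in\mathcal N_i),\qquad h_{ij,k}=0\quad(j\notin\mathcal N_i).$$
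These weights form a stochastic matrix $H_k$.

**Assumption 2.** There is $\eta>0$ such that $h_{ij,k}\ge\eta$ for all $k$, all $i$ and all $j\in\mathcal N_i$.

Such matrices are called *admissible*. They need not be symmetric. Note that $\eta\le1/\kappa\le1/2$. We put
$$\ell=\ln\frac1\eta,\qquad W=\min_{R\in\{1,2,\dots\}}\{\ell R+\gamma_R\}.$$

*Remark.* By [9, Lemma 14], $b(\mathcal G)\le\min_{R\ge1}\{R+\gamma_R\}\le2b(\mathcal G)-1$. For $\ell\ge1$ it follows that
$$b(\mathcal G)\le W\le2\ell\, b(\mathcal G).\tag{1}$$

## IV. Control Strategy

We use the control law of [5] without change. Let $x_{i,k}=p_i(t_k)-d_i$.

### Jump Dynamics

At time $t_k$ the agents broadcast $x_{i,k}$, and agent $i$ sets its reference to $d_i+[H_kx_k]_i$.

### Flow Dynamics

The reference is held until $t_{k+1}$. We describe the resulting motion by
$$x_{k+1}=x_k+u_k+v_k,\qquad u_k=\sigma(H_k-I_n)x_k,\qquad |v_k|\le\beta|u_k|.\tag{2}$$
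Here $\sigma\in(0,1]$ is the nominal fraction of the way that the agents travel, and $\beta$ is the relative tracking error. Assumption 1 gives (2) with $\sigma=1$ and $\beta=\hat Ce^{-\lambda\check T}$.

The case $\sigma<1$ is the geometry-aware model of [5]. Fractions $\sigma_{i,k}\in[\check\sigma,\sigma]$ with $\check\sigma>0$ are also covered: replace $H_k$ by $I_n+\sigma^{-1}\operatorname{diag}(\sigma_{i,k})(H_k-I_n)$ and $\eta$ by $\eta\check\sigma/\sigma$.

**Definition 1.** The *margin* $\beta^*(\sigma)$ is the supremum of those $\beta$ for which every solution of (2) converges to consensus, for every admissible sequence. The *required interval* $T^*$ is the infimum of those $\check T$ for which Assumptions 1 and 2 guarantee the formation.

## V. Convergence Analysis

We first bound the accumulated sensitivity of a product of stochastic matrices. A small-gain argument then gives the sufficient conditions. Finally, we construct a channel that shows necessity.

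### Sensitivity of Matrix Products

For a probability vector $\nu$, a stochastic matrix $P$, possibly rectangular, and a vector $f$ with entries in $[0,1]$, define the *influence*
$$I(\nu,P,f)=\sum_{i,j,l}\nu_iP_{ij}P_{il}|f_j-f_l|=\sum_i\nu_i\int_0^1 2q_{i,y}(1-q_{i,y})\,dy,\tag{3}$$
where $q_{i,y}=\sum_{j:f_j>y}P_{ij}$. The influence is linear in $\nu$, is a seminorm in $f$ that vanishes on constants, and is at most $2\nu Pf$. For stochastic $A$ and $A'$,
$$I(\nu A,P,A'f)\le I(\nu A,PA',f)\le I(\nu,APA',f).\tag{4}$$
The first inequality is the triangle inequality. The second follows from (3) and the concavity of $q(1-q)$.

A *chain* consists of $\nu$, stochastic factors $P_1,\dots,P_N$, and $f$. Its step influences, total influence and mean are
$$I_t=I(\nu P_1\cdots P_{t-1},\,P_t,\,P_{t+1}\cdots P_Nf),\qquad\mathcal I=\sum_tI_t,\qquad q=\nu P_1\cdots P_Nf.$$
Suppose that factors other than $P_t$ are replaced by independent random matrices with the same expectations. By Jensen's inequality, $I_t$ is at most the expectation of its new value. The new mean has expectation $q$.

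**Definition 2.** A stochastic matrix is *$r$-collapsing* if it is the expectation of a random map that has rank at most $r$ with probability at least $1/2$.

A product with an $r$-collapsing factor is $r$-collapsing. Let $\psi(q)=q\ln(e/q)$ with $\psi(0)=0$. This function is increasing and concave on $[0,1]$.

**Lemma 1.** *If all $N$ factors of a chain are $r$-collapsing, then for every $s\in(0,1]$,*
$$\mathcal I\le(11/s)^{2r}N^s\,\psi\big(I(\nu,P_1\cdots P_N,f)\big).$$

*Proof.* Put $K_0=0$ and $K_r=40+64K_{r-1}/s^2$, so that $K_r\le(11/s)^{2r}$. We first prove by induction on $r\ge1$ that
$$\mathcal I\le K_rN^s\psi(q).\tag{5}$$

*Step 1.* We claim that in any chain of $r\times r$ matrices, any set $\mathcal T$ of $m$ steps satisfies
$$\sum_{t\in\mathcal T}I_t\le2K_{r-1}m^s\psi(q).\tag{6}$$
For $r=1$ all influences vanish. For $r>1$, take independent random maps $\Phi_t,\Phi_t'$ with expectation $P_t$. Replace $P_t$ by $\Phi_t$ for $t\notin\mathcal T$, and by $(\Phi_t+\Phi_t')/2$ for $t\in\mathcal T$. By (3),
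$$I(\nu,P_t,f)=2\,\mathbb E\,I\big(\nu,(\Phi_t+\Phi_t')/2,f\big)$$
for all $\nu$ and $f$. The left side of (6) is therefore at most twice the expected total influence of the new chain.

Factors that are maps have no influence. We absorb each of them into the preceding factor, or into $\nu$, which leaves the other influences unchanged.

The average of two different maps is $(r-1)$-collapsing. This is clear if one of them is not a permutation. If both are permutations, exchange their values at one point where they differ. This preserves the average and makes both maps non-injective.

Hence at most $m$ factors remain, and all are $(r-1)$-collapsing. The induction hypothesis and the concavity of $\psi$ give (6).

*Step 2.* Now consider the given chain, and call the steps of one parity *retained*. Replace each factor that immediately follows a retained step by an independent random map. By Definition 2, we can declare this map a *cut* with probability exactly $1/2$, in such a way that cuts have rank at most $r$. Let $q'$ be the new mean.

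Each cut is the product of two maps with inner dimension $r$. Splitting the chain at these points gives blocks whose products are $r\times r$ stochastic matrices, where the first block is prefixed by $1_r\nu$. We absorb the part after the last cut into $f$. The result is a chain of $r\times r$ matrices with mean $q'$. Let $\bar I_1\ge\bar I_2\ge\cdots$ be its influences in decreasing order. Then
$$\bar I_1\le2q',\qquad\bar I_j\le2K_{r-1}j^{s-1}\psi(q'),\tag{7}$$
where the second bound follows from (6). By (4), a retained step has at most the influence of its block.

The numbers of retained steps in the successive blocks are initial terms of independent variables $k_1,\dots,k_N$ with $\mathbb P(k_i=j)=2^{-j}$. The number $k_0$ of retained steps after the last cut satisfies $\mathbb P(k_0\ge j)\le2^{1-j}$. Thus $\mathbb Ee^{k_i/4}<2$ for all $i\ge0$. Define
$$Z=\max_{\mathcal B\subseteq\{1,\dots,N\}}\Big(\sum_{i\in\mathcal B}k_i-8|\mathcal B|\ln\frac{eN}{|\mathcal B|}\Big),$$
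where the empty set contributes zero. Since $\binom Nm\le(eN/m)^m$, we have $\mathbb Ee^{Z/4}\le\sum_{m\ge0}(2/e)^m<4$.

Any $m$ blocks contain at most $Z+\sum_{j\le m}8\ln(eN/j)$ retained steps. By summation by parts and (7), the retained steps of the randomized chain have total influence at most
$$2q'k_0+Z\bar I_1+8\sum_j\bar I_j\ln\frac{eN}j\le2q'(k_0+Z)+\frac{32K_{r-1}}{s^2}N^s\psi(q').$$
Here we bounded the sum using $\int_0^Ny^{s-1}\ln(eN/y)\,dy=N^s(s^{-1}+s^{-2})$.

We may assume $q>0$. Jensen's inequality for the probability measure with density $q'/q\le1/q$ gives $\mathbb E[q'Y]\le q\ln(\mathbb Ee^Y/q)$ for $Y\ge0$. Taking $Y=Z/4$ and $Y=k_0/4$ gives $\mathbb E[2q'(k_0+Z)]\le20\psi(q)$. Taking expectations and adding the two parities proves (5).

*Step 3.* Write $f=\int_0^1\mathbb 1_{f>y}\,dy$. Apply (5) with initial state $i$ to $\mathbb 1_{f>y}$ and to its complement, which have the same influences. Since $\min\{q,1-q\}\le2q(1-q)$,
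$$\mathcal I\le K_rN^s\sum_i\nu_i\int_0^1\psi\big(2q_{i,y}(1-q_{i,y})\big)\,dy.$$
The lemma follows from concavity and (3). ∎

Longer products of channel matrices collapse to smaller rank. The next lemma uses this on all time scales together and removes the dependence on the length.

**Lemma 2.** *Let $w=2^J$ and $\delta=2^{-w^2}$. Suppose that, for each $r\in\{1,2,4,\dots,w\}$, every product of $2^{w^2/r}$ consecutive factors of a chain of $n\times n$ matrices is $r$-collapsing. Then*
$$\mathcal I\le2^{31w}(q+\delta).$$

*Proof.* For $0\le j\le J$, put $r_j=w2^{-j}$ and $N_j=2^{w2^j}$.

First let the length be at most $N_J$. Extend the chain to length $N_J$ by prefixing copies of $1_n\nu$. This changes neither $q$ nor the existing influences. Products that contain a new factor have equal rows and are therefore $1$-collapsing.

Group the factors into consecutive products of length $N_j$, and let $V_j$ be the total influence of the resulting chain. By (4), $\mathcal I\le N_0V_0$. Also, $V_J\le2q$.

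Each factor at level $j+1$ consists of $N_j$ factors at level $j$, and these are $r_j$-collapsing. Apply Lemma 1 to each such group with $s=4^{-j}$. The constant in front of $\psi$ is $a_j=(242\cdot16^j)^{r_j}$. Since $\psi(y)\le2w^2y+e^{-2w^2}$ and $N_Je^{-2w^2}\le\delta$, summing over the groups gives $V_j\le a_j(2w^2V_{j+1}+\delta)$. Hence
$$V_j+\delta\le2w^2a_j\,(V_{j+1}+\delta).$$
Now $\prod_ja_j\le(242\cdot16)^{2w}\le2^{24w}$ and $(2w^2)^J\le2^{3w}$. This gives $\mathcal I\le2^{29w}(q+\delta)$.

For an arbitrary length, divide the chain from the right into pieces $i=0,1,\dots$ of length $N_J$, the leftmost possibly shorter. A $1$-collapsing matrix reduces $\Delta$ by at least half, so the terminal vector of piece $i$ has $\Delta\le2^{-i}$. Subtract its minimum, rescale, and apply the bound just proved. Piece $i$ then contributes at most $2^{29w}(\min\{q,2^{-i}\}+2^{-i}\delta)$. The sum over $i$ is at most $2^{29w}(w^2q+4\delta)\le2^{31w}(q+\delta)$. ∎

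### Sufficient Convergence Conditions

The covering quantity $W$ controls the parameter $w$ of Lemma 2.

**Lemma 3.** *Under Assumption 2,*
$$\ln n\le\ell D\le5W^2.\tag{8}$$
*Let $w$ be the power of two in $[28W,56W)$. Then every chain of admissible matrices satisfies the hypothesis of Lemma 2. Moreover, every column of a product of admissible matrices has mean at least $2^{-w^2}$.*

*Proof.* Let $R$ attain the minimum that defines $W$. For $r\ge1$ put $\rho=9R\lceil\gamma_R/r\rceil$.

Suppose that $r+1$ agents are pairwise more than $\rho$ hops apart. From each of them, follow a shortest path to another and mark the nodes at distances $0,3R,\dots,\rho/3$. This marks more than $\gamma_R$ nodes that are pairwise at least $3R$ apart. That is impossible, because a ball of radius $R$ contains at most one of them.

A maximal set $\mathcal C$ with pairwise distances above $\rho$ therefore has at most $r$ elements, and every agent is within $\rho$ hops of it. For $r=1$ this gives $\ell D\le18\ell R\gamma_R\le5W^2$. Together with $n\le\kappa^D\le\eta^{-D}$, this proves (8).

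A product of $\rho$ admissible matrices dominates $\eta^\rho\Gamma_{\mathcal C}^\rho$, and the map $\Gamma_{\mathcal C}^\rho$ has rank at most $r$. Hence every product of at least $\rho\lceil\eta^{-\rho}\rceil$ admissible matrices is $r$-collapsing. This length is at most $e^{2\ell\rho}$. For $r\le w$,
$$2\ell\rho\le18W(W+w)/r\le(w^2/r)\ln2,$$
which is the hypothesis of Lemma 2.

A product of fewer than $D$ admissible matrices has diagonal entries at least $\eta^D$. Any longer product has all entries at least $\eta^D$. The column means are thus at least $\eta^D/n\ge e^{-10W^2}\ge2^{-w^2}$. ∎

**Theorem 1.** *Let $\mathcal G$ be fixed, connected and undirected, let Assumption 2 hold, and let $\sigma\in(0,1]$. If*
$$\beta\le e^{-C_0W},\qquad C_0=1205,$$
*then every solution of (2) converges exponentially to a consensus.*

*Proof.* Take $w$ from Lemma 3, and put $\delta=2^{-w^2}$ and $S=2^{31w}/\eta$. Since $w<56W$ and $W\ge\ell+1$, we have $\beta S\le1/2$.

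Let $A_k=I_n+\sigma(H_k-I_n)$ and $\Pi_{k,j}=A_{k-1}\cdots A_j$, with $\Pi_{j,j}=I_n$. Fix a horizon $N$ and put $\pi_k=\frac1n1_n^\top\Pi_{N,k}$. We claim that for all $j\le N$ and $a\in\mathcal N$,
$$\pi_j\mathbf e_a\ge\delta,\qquad\sum_{k=j}^{N-1}\pi_{k+1}\big|(A_k-I_n)\Pi_{k,j}\mathbf e_a\big|\le S\,\pi_j\mathbf e_a.\tag{9}$$

First let $\sigma=1$. The first inequality is part of Lemma 3. For admissible $H$, keeping only the terms with $j=i$ or $l=i$ in (3) shows that
$$\nu\,|(H-I_n)f|\le\frac{I(\nu,H,f)}{2\eta}.$$
Apply this to every step of the chain with uniform $\nu$, factors $H_{N-1},\dots,H_j$ and $f=\mathbf e_a$. Its mean is $\pi_j\mathbf e_a\ge\delta$, so Lemma 2 gives the second inequality.

For $\sigma<1$, replace each $A_k$ independently by $H_k$ with probability $\sigma$, and by $I_n$ otherwise. Every realization satisfies (9), because the identity factors can be deleted. The sum in (9) is convex in each factor, and $\pi_j\mathbf e_a$ is linear in each factor. Taking expectations proves the claim.

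Translate the positions so that $|x_0|\le\Delta(x_0)1_n$. By (2),
$$u_k=(A_k-I_n)\Big(\Pi_{k,0}x_0+\sum_{j<k}\Pi_{k,j+1}v_j\Big).$$
Expand $x_0$ and the $v_j$ in unit vectors and apply (9). For $U=\sum_{k<N}\pi_{k+1}|u_k|$ we obtain
$$U\le S\pi_0|x_0|+S\sum_{j<N}\pi_{j+1}|v_j|\le S\Delta(x_0)+\beta SU.$$
Thus $U\le2S\Delta(x_0)$. Using the first part of (9) and letting $N\to\infty$ gives
$$\sum_{k\ge0}\sum_i|u_{i,k}|\le\frac{2S}{\delta}\Delta(x_0).\tag{10}$$

Products of $D$ consecutive $A_k$ have all entries at least $(\sigma\eta)^D$. Hence $\Pi_{k,j}$ contracts $\Delta$ exponentially in $k-j$. By (10) and $|v_k|\le\beta|u_k|$, it follows that $\sum_k\Delta(x_k)\le C'\Delta(x_0)$, where $C'$ depends only on $\mathcal G$, $\eta$ and $\sigma$.

The same bound holds from every starting time. The tail sums of $\sum_k\Delta(x_k)$ therefore shrink by at least the factor $1-1/C'$ in each step. So $\Delta(x_k)$ decays exponentially, and by (2) the increments of $x_k$ do as well. ∎

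The errors are thus allowed to be much larger than the contraction per step. The proof only requires that the weighted motion caused by an error, summed over all later times and multiplied by $\beta$, be smaller than the weighted error itself. The same argument applies when links are directed and may fail.

**Theorem 2.** *Let the $H_k$ be stochastic matrices whose diagonal entries and nonzero entries are at least $\eta$. Suppose that the union of the directed graphs of any $B$ consecutive matrices is strongly connected. If $\sigma=1$ and*
$$\beta\le\eta\,e^{-C_0\sqrt{nB\ell}},$$
*then every solution of (2) converges exponentially to a consensus.*

*Proof.* Let $w$ be the power of two in $[5\sqrt{nB\ell},10\sqrt{nB\ell})$. Again $\eta\le1/2$ and $\beta2^{31w}/\eta\le1/2$. It suffices to verify the properties of consecutive products that were used for Theorem 1.

The set of states that a walker can reach grows during every $B$ steps, until it is all of $\mathcal N$. Products of $nB$ factors therefore have all entries at least $\eta^{nB}$. As in Lemma 3, all column means are at least $\eta^{nB}/n\ge2^{-w^2}$.

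Every matrix is $r$-collapsing for $r\ge n$. Let $r<n$, $r\le w$, and $\rho=B\lceil n/r\rceil\le2nB/r$. Among any $r+1$ walkers, two can reach a common state in $\rho$ steps. Let their paths coincide after their first meeting, and let all other states use their self-loops. This shows that the product of the $\rho$ factors dominates $\eta^\rho$ times a map that merges the two walkers.

Now sample a random map in rounds of $\rho$ factors. In each round, choose the two walkers from the current image, as long as it has more than $r$ elements. The conditional expectation of each round is its matrix product, so the overall expectation is the full product. Each such round lowers the rank with probability at least $\eta^\rho$.

By Markov's inequality, $\lceil2n\eta^{-\rho}\rceil$ rounds give an $r$-collapsing product. Its length is at most $2ne^{2\ell\rho}$, and
$$\ln(2n)+2\ell\rho\le0.26\,w+0.16\,w^2/r\le(w^2/r)\ln2.$$
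Hence Lemma 2 applies. ∎

### Necessary Convergence Condition

We now construct a channel that amplifies a tracking error of size $e^{-cW}$ into divergence. Distant regions of the graph serve as memory cells for a walker. The channel moves the walker between these cells so as to evaluate an AND/OR formula. The inputs of the formula are random bits whose bias depends on the tracking error.

Throughout this subsection, $\eta\le(25\kappa)^{-2}$. Put $\epsilon=\sqrt\eta/10\le1/500$. Let $\Lambda$ be the stochastic matrix whose $i$-th row is uniform on $\mathcal N_i$, and define
$$H_{\mathcal C}=(1-\epsilon)\Gamma_{\mathcal C}+\epsilon\Lambda,\qquad P_{\mathcal C}(y)=I_n+\sigma y(H_{\mathcal C}-I_n).$$
Since $0.4\,\epsilon/\kappa\ge\eta$, the matrix $I_n+y_0(H_{\mathcal C}-I_n)$ is admissible for every $y_0\in[0.4,1]$.

Until the end of Lemma 5, assume that $W\ge C_1\ell$ for a sufficiently large absolute constant $C_1$. As $\ell>7$, this also makes $W$ large. All implied constants are absolute. Put
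$$R=\Big\lfloor\frac W{2\ell}\Big\rfloor,\qquad m=\Big\lfloor\frac R{30}\Big\rfloor\ge\frac W{100\ell},\qquad J=\Big\lfloor\frac W{1000}\Big\rfloor,\qquad K=10(D+W+\ln n).$$
By (8), $D$, $\ln n$ and $K$ are $O(W^2)$.

*Stations.* The definition of $W$ gives $\gamma_R\ge W/2$. A maximal set with pairwise distances above $R$ has at least $\gamma_R$ elements. We can therefore choose a set $\mathcal S$ of $3J+1$ agents, called stations, with pairwise distances above $R$.

Join the stations by a minimum spanning tree for the metric $\operatorname{dist}$. For each tree edge $\{a,a'\}$, fix a shortest path $a=a_0,a_1,\dots,a_{\bar t}=a'$ in $\mathcal G$. Every third station $a''$ satisfies
$$\operatorname{dist}(a_t,a'')>R/2\ge15m\qquad(0\le t\le\bar t).\tag{11}$$
Indeed, by minimality one endpoint, say $a$, has $\operatorname{dist}(a,a'')\ge\bar t$. The distance in (11) is then at least $\bar t-t$, and it also exceeds $R-(\bar t-t)$.

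Give the label $0$ to a centroid of the tree. Its removal leaves components of size at most $(3J+1)/2$. These can be divided into two groups with at least $J$ stations each: take one component of size at least $J$ if there is one, and otherwise collect components until $J$ is reached.

Label the first $J$ stations of the two groups $1,\dots,J$ and $-1,\dots,-J$, in order of their depth below $0$. Then the label sets $\{0,\dots,j\}$ and $\{-j,\dots,0\}$ are connected in the tree for every $j\le J$.

*Stages.* For real $y\in[0.2,0.9]$, we represent the factors $P_{\mathcal C}(y)$ by independent random maps. A step is of one of three types:

- *idle*, with probability $1-\sigma y$, and applies the identity;
- *guided*, with probability $\sigma y(1-\epsilon)$, and applies $\Gamma_{\mathcal C}$;
- *noisy*, with probability $\sigma y\epsilon$, and applies a random map with expectation $\Lambda$.

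A *long stage* consists of $\lceil K/\sigma\rceil$ steps with the same set $\mathcal C$. A *short stage* consists of $\lfloor1/\sigma\rfloor$ such steps. A stage is *regular* if the following hold:

(a) In every interval of the stage, the noisy steps outnumber the guided steps by at most $m$.

(b) If the stage is long, its guided steps outnumber its noisy steps by at least $D$.

A walk that moves up with probability $\epsilon$ and down otherwise ever rises by $m$ with probability $(\epsilon/(1-\epsilon))^m$. A union bound over the first noisy step of the interval shows that (a) fails with probability at most $K(2\epsilon)^m$. The exponential Markov inequality shows that (b) fails with probability at most $e^D(1-0.6\sigma y)^{K/\sigma}$. Hence
$$\mathbb P(\text{(a) fails})\le Ke^{-W/200},\qquad\mathbb P(\text{(b) fails})\le e^{-W}/n.\tag{12}$$

Consider a *counter* that starts at $Q_0$, increases by one at noisy steps, and decreases by one at guided steps unless it is zero. If the counter bounds the distance of a walker from $\mathcal C$ initially, it does so throughout the stage. We use two consequences:

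- In a regular stage the counter stays at most $Q_0+m$. The walker moves at most one hop per step, so it cannot pass between two groups of centers that are more than $2(Q_0+m)+1$ apart.
- In a regular long stage with $Q_0\le D$, the counter vanishes at some step and is at most $m$ afterwards.

We call a walker *near* a node if it is within $m$ hops of it.

*Operations.* A *move* from $a$ to $a'$ along a tree edge consists of long stages with centers $(\mathcal S\setminus\{a\})\cup\{a_t\}$, for $t=0,\dots,\bar t$.

A *toss* uses the edge from station $a=0$ to station $a'=1$ and has three parts:

1. long stages with centers $(\mathcal S\setminus\{a\})\cup\{a_t\}$, for $t=0,\dots,3m$;
2. one short stage with centers $(\mathcal S\setminus\{a\})\cup\{a_{6m+1}\}$;
3. long stages with centers $\mathcal S\cup\{a_t\}$, for $t=6m+1,\dots,\bar t$.

**Lemma 4.** *Each toss has an outcome $\chi\in\{0,1\}$, determined by its own random maps, such that the following holds whenever all stages of the operation are regular.*

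*(i) A move from $a$ to $a'$ takes every walker near $a$ to a node near $a'$.*

*(ii) A toss takes every walker near station $0$ to a node near station $\chi$.*

*(iii) In both operations, a walker near any other station ends near that same station.*

*Moreover, the unconditional probability $\alpha(y)=\mathbb P(\chi=1)$ satisfies*
$$|\alpha(y)-\bar\alpha(y)|\le0.01,\qquad\bar\alpha(y)=1-(1-\sigma y)^{\lfloor1/\sigma\rfloor}.\tag{13}$$

*Proof.* In a move, use $Q_0=m+1$ in each stage. By (11), the group $\{a_t,a'\}$ and the remaining stations are mutually more than $4m+3$ apart. By induction, a walker that starts near $a$ or $a'$ ends stage $t$ near $a_t$ or $a'$. Walkers near the other stations stay with them. This proves the claims for moves.

In a toss, the nodes $a_0,\dots,a_{6m+1}$ are more than $23m$ hops from $\mathcal S\setminus\{a\}$. Part 1 therefore brings a walker near $a$ to a node near $a_{3m}$. Use $Q_0=4m+1$ in the short stage and $Q_0=5m+1$ in the next one. The walker then ends the first stage of part 3 near $a$ or near $a_{6m+1}$.

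In the remaining stages, $\{a\}$ and $\{a_t,a'\}$ are more than $4m+3$ apart, so the walker ends near $a$ or $a'$, respectively. The same separations give (iii).

To define $\chi$, place a reference walker on $a_{3m}$ at the start of the last stage of part 1. Put $\chi=1$ if it is near $a_{6m+1}$ after the first stage of part 3, and $\chi=0$ otherwise. When the counter started at $m+1$ vanishes in the last stage of part 1, the reference walker and all walkers coming from near $a$ are on $a_{3m}$. They coincide from then on, which proves (ii).

For (13), consider the following events:

- The three stages that define $\chi$ are regular.
- A counter started at zero in the first of them is zero at its end.
- From the start of the short stage, every nonempty initial sequence of non-idle steps has more guided than noisy steps.

The first event fails with probability at most $0.001$, by (12). The second fails with probability at most $\epsilon/(1-\epsilon)$, by the rise probability applied backwards in time. The third fails with probability at most $2\epsilon$. So all three hold with probability at least $0.99$. In that case the reference walker starts the short stage exactly on $a_{3m}$.

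If the short stage is entirely idle, put $a^*=a$ and start a counter at $3m$. Otherwise put $a^*=a_{6m+1}$ and start it at $3m+1$. Run the counter through the short stage and the next one. After the first non-idle step it is at most $\max\{Q_0-1,2m\}\le3m$.

At that first step, $a^*$ is the unique center nearest to the walker. It is also the unique nearest center of every node within $3m$ hops of $a^*$. The counter therefore bounds the distance to $a^*$ throughout, and the walker ends near $a^*$. On the three events, $\chi=1$ thus holds exactly when the short stage has a non-idle step. The latter has probability $\bar\alpha(y)$. ∎

A finite sequence of operations defines a product $M(y)$ of matrices $P_{\mathcal C}(y)$. It is a polynomial in $y$ and is thus also defined for complex $y$.

**Lemma 5.** *There are a sequence of operations, an integer $n_0\in[0,n]$, and points $y_0<y_1$ in $[0.4,0.7]$ with $y_1-y_0=O((14/15)^J)$, such that $g(y)=\operatorname{tr}M(y)-n_0$ satisfies*
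$$|g(y)|\le2\quad\text{for }y\in[0.2,0.9],\qquad g(y_1)-g(y_0)\ge0.01.$$

*Proof.* Lemma 4 associates with each sequence of operations an *ideal map* on $\mathcal S$. It is determined by the toss outcomes, which are independent with success probability $\alpha(y)$. Write $[i\to j]$ for the moves along the tree path from station $i$ to station $j$.

*Step 1: the amplifier.* Let $\mathcal A_1$ be a toss followed by $[0\to-1]$. Given $\mathcal A_j$ with $j<J$, let $\mathcal A_{j+1}$ be one of the sequences
$$\begin{aligned}\text{AND:}&\quad\mathcal A_j,\ [j\to0],\ \mathcal A_j,\ [j\to j+1],\ [-j\to-j-1],\\ \text{OR:}&\quad\mathcal A_j,\ [-j\to0],\ \mathcal A_j,\ [j\to j+1],\ [-j\to-j-1].\end{aligned}$$
By induction and the choice of labels, the ideal map of $\mathcal A_j$ fixes every station except those with labels $|i|<j$. It sends $0$ to $j$ with a probability $F_j(\alpha(y))$, and to $-j$ otherwise. Here $F_1(\alpha)=\alpha$, while $F_{j+1}=F_j^2$ for AND and $F_{j+1}=1-(1-F_j)^2$ for OR.

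*Step 2: choice of the gates.* Since $1/2<\sigma\lfloor1/\sigma\rfloor\le1$, we have $1-e^{-y/2}\le\bar\alpha(y)\le y$ and $\bar\alpha'(y)\ge(1-y)/2$. By (13), $\alpha$ takes values in $[1/6,5/6]$ on $[0.4,0.7]$, and $\alpha(0.7)-\alpha(0.4)\ge0.04$.

Divide $[0.4,0.7]$ into $\lfloor0.16(15/14)^{J-1}\rfloor$ equal intervals. One of them, $[y_0,y_1]$, satisfies
$$\alpha(y_1)-\alpha(y_0)\ge\tfrac14(14/15)^{J-1}.$$
Put $\alpha_j=F_j(\alpha(y_0))$ and $\alpha_j'=F_j(\alpha(y_1))$. Choose AND if $\alpha_j\ge1/2$, and OR otherwise. This keeps every $\alpha_j$ in $[1/6,5/6]$.

Suppose that $\alpha_j'-\alpha_j<1/30$ for all $j\le J$. Then all these values lie in $[1/6,13/15]$. In the coordinate $\ln(\alpha/(1-\alpha))$, the two gates have derivatives $2/(1+\alpha)$ and $2/(2-\alpha)$. Both are at least $15/14$ on that interval.

The gap in this coordinate starts at no less than $(14/15)^{J-1}$, so it is at least $1$ at level $J$. But it is also at most $\frac1{30}\cdot\frac{225}{26}<1$. This contradiction allows us to fix $j\le J$ with $\alpha_j'-\alpha_j\ge1/30$.

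*Step 3: the trace.* The required sequence consists of $[i\to0]$ for all nonzero $i$ with $-j<i\le j$, followed by $\mathcal A_j$. Its ideal map $\bar\Psi$ fixes the $n_0=|\mathcal S|-2j$ stations outside this label range. It has one more fixed point exactly when $\mathcal A_j$ sends $0$ to $j$. Its expected number of fixed points is therefore $n_0+F_j(\alpha(y))$.

Let $\Psi$ be the actual random map on $\mathcal N$. Its expected number of fixed points is $\operatorname{tr}M(y)$.

The first stage has centers $\mathcal S$. If it satisfies (b), split the sequence at the step where a counter started at $D$ first vanishes. This writes $\Psi=\Psi_2\circ\Psi_1$ with $\Psi_1:\mathcal N\to\mathcal S$ and $\Psi_2:\mathcal S\to\mathcal N$. In particular, $\Psi$ has at most $|\mathcal S|$ fixed points.

If all stages are regular, then $\Psi_2(a)$ is near $\bar\Psi(a)$ for every station $a$, and $\Psi_1$ sends each node near a station to that station. Thus $\Psi_1\circ\Psi_2=\bar\Psi$. The two compositions of $\Psi_1$ and $\Psi_2$ have equally many fixed points, and hence so do $\Psi$ and $\bar\Psi$.

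There are $O(4^J)$ operations with at most $D+2$ stages each, and $4^J\le e^{W/700}$. By (12), for all $y\in[0.2,0.9]$,
$$|g(y)-F_j(\alpha(y))|\le n\cdot\frac{e^{-W}}n+O\big(W^5e^{W/700-W/200}\big)\le0.01.$$
Both assertions follow, since $1/30-0.02>0.01$. ∎

A trace that changes this quickly on the real axis must be large at a nearby complex point. A complex gain corresponds to agents whose paths bend slightly, and this gives the instability.

**Theorem 3.** *There are absolute constants $c,C_1>0$ with the following property. Let $\mathcal G$ be connected and undirected, and let $\eta\le(25\kappa)^{-2}$. Suppose that $\sigma=1$, or that $\sigma\in(0,1]$ and $W\ge C_1\ell$. Then there are a periodic admissible sequence $(H_k)$ and $z\in\mathbb C$ with $0<|z|\le e^{-cW}$ such that*
$$x_{k+1}=x_k+\sigma(1-z)(H_k-I_n)x_k\tag{14}$$
*has a solution whose disagreement grows exponentially.*

*Proof.* First let $W\ge C_1\ell$. Take the sequence from Lemma 5 and put $\varrho=0.4\exp(-10^{-5}W)\le0.2$.

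Suppose that $M(y)$ has spectral radius at most $1$ on the disc $|y-y_0|\le\varrho$. Then $|g|\le2n$ on the disc, and $|g|\le2$ on its real diameter. On each half of the unit disc, the function
$$\omega(\zeta)=\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le2|\zeta|$$
is harmonic, with boundary values $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\ln|g|$ gives
$$|g(y_0+\varrho\zeta)|\le2n^{\omega(\zeta)}\le2n^{2|\zeta|}.$$
Thus $|g|\le2e$ on the disc of radius $\varrho'=\varrho/(2\ln n)$ around $y_0$.

By Lemma 5 and (8), $(y_1-y_0)/\varrho'$ tends to zero as $W\to\infty$. For large $C_1$, the Schwarz lemma then gives
$$|g(y_1)-g(y_0)|\le4e\,(y_1-y_0)/\varrho'<0.01,$$
which contradicts Lemma 5.

Hence $M(y)$ has an eigenvalue of modulus greater than $1$ for some $y$ with $|y-y_0|\le\varrho$. We have $y\ne y_0$, because $M(y_0)$ is stochastic. Put $z=1-y/y_0$, so that $0<|z|\le\exp(-10^{-5}W)$.

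Let the channel run periodically through the admissible matrices $I_n+y_0(H_{\mathcal C}-I_n)$, taking the factors of $M$ from right to left. One period of (14) then multiplies the state by $M(y)$. Since $M(y)1_n=1_n$, the unstable eigenvector is not a consensus vector, and its disagreement grows exponentially.

It remains to treat $\sigma=1$ and $W<C_1\ell$. Take $z=-\beta$ with $\beta=10\epsilon=\sqrt\eta\le e^{-W/(2C_1)}$. Choose adjacent agents $a\ne a'$. Let $\Gamma$ exchange them and agree with $\Gamma_{\{a,a'\}}$ elsewhere. For the constant admissible matrix $H=(1-\epsilon)\Gamma+\epsilon\Lambda$, equation (14) reads $x^+=(1+\beta)Hx-\beta x$.

Put $\phi_i=2^{\operatorname{dist}(i,\{a,a'\})}$, and consider a real $x$ with $x_a=1$, $x_{a'}=-1$ and $|x|\le\phi$. Then $|\Lambda x|\le2\phi$. Both $-x_a^+$ and $x_{a'}^+$ therefore lie within $3\epsilon$ of $(1+\beta)(1-\epsilon)+\beta$. So the midpoint of the two agents moves by at most $3\epsilon$, and their distance grows by at least the factor $1+\beta$. Every other agent satisfies
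$$|x_i^+|+3\epsilon\le\big((1+\beta)(\tfrac12+2\epsilon)+\beta+3\epsilon\big)\phi_i\le\phi_i.$$
After translation and rescaling, $x^+$ satisfies the same conditions as $x$, so the growth repeats at every step. The theorem follows with $c=\min\{10^{-5},1/(2C_1)\}$. ∎

Together, Theorems 1 and 3 determine the orders of the two quantities in Definition 1.

**Corollary 1.** *Let $\mathcal G$ be fixed, connected and undirected, and let $\eta\le(25\kappa)^{-2}$. Then*
$$\frac{cW}\lambda\le T^*\le\frac{C_0W+\ln\hat C}\lambda.$$
*The lower bound holds already for identical linear time-invariant agents. In particular, $\lambda T^*=\Theta(b(\mathcal G))$ for fixed $\eta$ and $\hat C$. Moreover, if $\sigma=1$ or $W\ge C_1\ell$, then*
$$e^{-C_0W}\le\beta^*(\sigma)\le e^{-cW}.$$

*Proof.* Equation (14) is (2) with $v_k=-zu_k$, so the bounds on $\beta^*$ follow from Theorems 1 and 3.

If $\lambda\check T\ge C_0W+\ln\hat C$, Theorem 1 gives convergence at the update instants. Between them, each agent stays within $\hat C\Delta(x_k)$ of its reference, so the formation is achieved.

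Conversely, let $t_k=kT$ with $0<T\le cW/\lambda$, and take $z$ from Theorem 3 with $\sigma=1$. Choose $\theta\in\mathbb C$ with $e^{-\theta T}=z$. Then $\operatorname{Re}\theta\ge\lambda$. The agents $\dot p_i=-\theta(p_i-r_i)$ satisfy Assumption 1 and realize (14), so the formation can fail. The statement about $b(\mathcal G)$ follows from (1). ∎

The bounds on $\beta^*(\sigma)$ do not depend on $\sigma$. In comparison, [5, Theorem 2] requires $\beta<\sigma^{L-1}\mu/(2L)$, where every product of $L$ channel matrices is assumed to contract $\Delta$ by the factor $1-\mu$. For $L>1$ this tolerance vanishes as $\sigma\to0$, that is, as the updates become frequent relative to the motion. Corollary 1 shows that a fixed cone around the direction to the reference remains safe in this limit. For $W\ge C_1\ell$, it also shows that short steps do not remove the exponential dependence on $W$.

*Remark.* Some restriction on $\eta$ is needed in Theorem 3. On a regular graph with $\eta=1/\kappa$, there is only one admissible matrix $H$, and it is symmetric. For $\sigma=1$, one step of (2) then decreases $x^*(I_n-H)x$ by at least $2\big(\eta-\frac\beta{1-\beta}\big)\|x_{k+1}-x_k\|_2^2$. Hence $\beta\le\eta/2$ suffices for every $n$.

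## VI. Examples

We compare the required interval with the one certified by [5, Theorem 1],
$$\lambda\check T>\ln\frac{2\hat C}{(1+\mu)^{1/L}-1}\ge\ln\frac{2L}\mu .$$
Let $\eta\le(25\kappa)^{-2}$ and $D\ge2$, and fix $\hat C$. The choice $L=D$, $\mu=\eta^D$ is valid for all admissible channels and gives an interval of order $\ell D/\lambda$.

No other valid choice gives a smaller order. To see this, take the constant channel $H_{\mathcal C}$ with two centers at distance $D$. By the counter argument above, a walker started at either center gets $\lfloor D/2\rfloor$ hops away within $L$ steps with probability at most $L(2\epsilon)^{\lfloor D/2\rfloor}$. This forces $\mu\le2L\eta^{\lfloor D/2\rfloor/2}$.

For a path or an undirected ring, $\gamma_R=\lceil n/(2R+1)\rceil$, and therefore $W=\Theta(\ell+\sqrt{n\ell})$. For a grid with equal sides in a fixed dimension $d$, $\gamma_R=\Theta(1+n/R^d)$, and therefore $W=\Theta(\ell+(n\ell^d)^{1/(d+1)})$. For a complete binary tree, $\gamma_R\ge n/4^R$ and $D=O(\log n)$. For fixed $\eta$, $\lambda$ and $\hat C$, this gives the following orders.

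| Topology | Interval certified in [5] | Required interval |
|---|---|---|
| Path or undirected ring | $n$ | $n^{1/2}$ |
| Square grid | $n^{1/2}$ | $n^{1/3}$ |
| Cubic grid | $n^{1/3}$ | $n^{1/4}$ |
| Complete binary tree | $\log n$ | $\log n$ |

The diameter alone does not determine the answer. A path of diameter $D$ needs an interval of order $\sqrt D$, while a complete binary tree of diameter $D$ needs one of order $D$.

Under Assumption 1, Theorem 2 guarantees the formation on switching directed graphs when $\lambda\check T\ge\ln\hat C+\ell+C_0\sqrt{nB\ell}$. The path shows that this order is optimal in both $n$ and $\eta$ when $B=1$ and $\eta\le75^{-2}$.

## VII. Conclusion

We determined, up to absolute constant factors and the overshoot term $\ln\hat C$, the update interval that OTA consensus-based formation control requires on any fixed connected undirected graph under sufficiently deep worst-case fading. For a fixed fading depth it is governed by the burning number, whereas the mixing-based guarantee of [5] is governed by the diameter. The reason is that fading can store and combine information in well-separated regions of the network, and the burning number measures how many sufficiently large regions there are.

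The constants $c$ and $C_0$ are far apart, so the results describe scaling. For small teams, the condition of [5] is numerically better than Theorem 1. The results here do not determine the order for shallow fading, for individual directed graphs, or in the window length $B$. They also do not cover receiver noise.
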